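\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\Neigh}{\mathcal{N}}
\newcommand{\Cl}{\mathcal{C}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{A Short Proof of the Sparse Discretization Theorem\\
for Graphical Multi-hypermatrix Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note concerns Ortiz's sparse representation theorem for graphical
multi-hypermatrix games. Informally, the theorem says that if each player
moves from an exact Nash equilibrium to a closest strategy on a uniform
grid, of size linear in $1/\epsilon$ and in natural parameters of the game,
then the result is an $\epsilon$-Nash equilibrium. The main contribution is
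a self-contained proof in two paragraphs, which follows a single payoff
difference while the players are rounded one at a time. The proof also
(1) halves the grid size, (2) removes the upper bound on $\epsilon$, and
(3) yields a well-supported approximate equilibrium. The new constant is
optimal if each player may choose any closest grid strategy.
\end{abstract}

\section{Introduction}

Many algorithms for approximate Nash equilibria in \emph{graphical games
(GGs)} begin by restricting probabilities to a grid. \citet{KLS} introduced
this method for $2$-action GGs, with a grid size exponential in the largest
neighborhood size $k$. \citet{O02} reduced the size to $O(k/\epsilon)$, and
\citet{DP} independently used discretization for normal-form games and GGs.
\citet[Theorem~3]{O14} then stated a representation theorem for the larger
class of \emph{graphical multi-hypermatrix games (GMhGs)}, in which each
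payoff is a sum of local terms. \citet{OI} use that theorem in their
approximation schemes for tree-structured games.\footnote{A journal version
appeared as \citet{O20}. Statement numbers and comments on the original
proof refer to the 2014 arXiv version. I have not examined the proof in the
journal version.}

This note gives a short proof of the theorem in its full generality. The
argument is as follows. A closest grid strategy plays no new action. Hence,
before rounding, the gain from abandoning any action that it plays is at
most zero. That gain is linear in each opponent's strategy, so rounding the
opponents one at a time raises it by small amounts, which sum to at most
$\epsilon$.

Section~\ref{sec:motiv} compares this argument with earlier ones.
Section~\ref{sec:gg} states the result for GGs, and Section~\ref{sec:gen}
states it for GMhGs. \emph{The complete proof is Appendix~\ref{app:proof}},
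which relies only on the definitions. The other appendices contain examples.

\section{Motivation}
\label{sec:motiv}

\subsection{Earlier Proofs}

The only proof for general GMhGs that I have seen is that of
\citet[Appendix~C]{O14}. It expands a difference of product distributions
over all subsets of a clique, and regroups the terms by means of two claims.
It then bounds every higher-order term, sums the bounds with the binomial
theorem, and linearizes the sum with an exponential inequality. The last
step is the reason for that paper's upper bound on $\epsilon$. None of these
steps occurs here, because changing one player at a time produces no
higher-order terms.

The closest precedent for the present argument is that of
\citet[Theorems~2.1 and~2.2]{DP} for anonymous games. They round without
enlarging supports, and control the payoff of each action by the total
variation distance between the distributions of the opponents' play. More
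recently, \citet[Appendix~F.5]{KM} round equilibria of GGs of in-degree two,
again using that the retained actions were exact best responses. To carry
the total-variation method over to GMhGs, one would compare two product
distributions for each clique, convert their distance into a payoff bound,
and combine the bounds for two actions. The proof here estimates the
difference of the two payoffs directly. It needs no coupling, no inequality
for product distributions, and no normalization of payoffs.

The ingredients are not new. Preserving supports is taken from the work just
described. Changing one coordinate at a time is the standard hybrid, or
telescoping, argument, and $\ell_1$ bounds on expected payoffs of this kind
appear, for example, in the work of \citet{DGP}. Bounding the difference of
two local payoffs by their range is a step in Ortiz's proof. The
contribution is to show that these three observations are all that the
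general theorem requires.

\subsection{A Caveat: A Player's Own Rounding Error}

In the theorem, the grid of player $i$ is chosen to protect the players
\emph{whom $i$ affects}. It may be very coarse relative to $i$'s own
payoffs, so a proof must explain why $i$'s own rounding is harmless. Claim~2
of \citet{O14} omits the term that records this error, and is false as
stated (Appendix~\ref{app:claim}). The observation about supports disposes
of that error, so the theorem itself stands.

\section{Preliminaries}

\subsection{Basic Notation}

The players form a finite set $V$. Player $i$ has a finite set $A_i$ of
actions and a real payoff function $M_i$ on $A \equiv \times_{j\in V} A_j$.
A subscript $C \subset V$ restricts a vector or a product to the players in
$C$, and the subscript $-i$ omits player $i$. A \emph{joint mixed strategy}
$p$ lists a probability distribution $p_i$ on $A_i$ for each $i$. A payoff
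function evaluated at mixed strategies denotes its expectation under
independent play.

\subsection{Graphical Games}

\begin{definition}
A \emph{graphical game} has an undirected graph on $V$, in which $\Neigh_i$
denotes the set of neighbors of $i$. Each $M_i$ takes values in $[0,1]$ and
depends only on the actions of the players in $\Neigh_i \cup \{i\}$.
\end{definition}

\subsection{Solution Concepts}

\begin{definition}
A joint mixed strategy $q$ is an \emph{$\epsilon$-Nash equilibrium} if
$M_i(b,q_{-i}) - M_i(q) \le \epsilon$ for all $i \in V$ and $b \in A_i$. It
is an \emph{$\epsilon$-well-supported Nash equilibrium} if
\[
M_i(b,q_{-i}) - M_i(a,q_{-i}) \le \epsilon
\quad\text{for all $i \in V$ and $a,b \in A_i$ with $q_i(a)>0$.}
\]
\end{definition}
Averaging over $a$ with weights $q_i(a)$ shows that the second condition
implies the first. For $\epsilon=0$ the two are equivalent, and define a
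\emph{Nash equilibrium}.

\section{Discretization Schemes}
\label{sec:disc}

\begin{definition}
Fix a positive integer $s_i$ for each player $i$. A \emph{grid strategy} of
$i$ is a mixed strategy whose probabilities are multiples of $1/s_i$. A
\emph{closest grid point} to $p$ is a joint mixed strategy $q$ in which each
$q_i$ is a grid strategy at minimum $\ell_\infty$ distance from $p_i$. Ties
may be broken arbitrarily.
\end{definition}
Such a $q$ also minimizes the joint distance $\|q-p\|_\infty$, so it is
\emph{the} joint minimizer whenever that is unique. This player-by-player
meaning of ``closest'' is the one that the original proof uses. When the
$s_i$ differ, the original statement would be false if it were read as
covering every joint minimizer (Appendix~\ref{app:ties}).

\section{Sparse Discretization}
\label{sec:gg}

For GGs, the result takes the following form. Throughout, a maximum over the
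empty set is $0$.

\begin{corollary}[Graphical Games]
\label{cor:gg}
Consider a GG, any $\epsilon>0$, and positive integers
$s_j \ge |A_j| \max_{i \in \Neigh_j} |\Neigh_i| / \epsilon$ for $j \in V$.
Every closest grid point to a Nash equilibrium is an
$\epsilon$-well-supported Nash equilibrium.
\end{corollary}
The corollary is a special case of Theorem~\ref{thm:main} below.

\section{Graphical Multi-hypermatrix Games: The General Theorem}
\label{sec:gen}

\begin{definition}[\citealp{O14}]
In a \emph{graphical multi-hypermatrix game}, each player $i$ has a family
$\Cl_i$ of subsets of $V$, called \emph{cliques}, each containing $i$. Each
$C\in\Cl_i$ carries a local payoff $M'_{i,C} : A_C \to \mathbb{R}$, and
\[
M_i(x) \equiv \sum_{C \in \Cl_i} M'_{i,C}(x_C).
\]
The set of players affected by $j$ is
$\Neigh_j \equiv \{ i \ne j \mid j \in C \text{ for some } C \in \Cl_i\}$.
\end{definition}

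\paragraph{Payoff scale.} Let
\[
R_{i,C} \equiv \max M'_{i,C} - \min M'_{i,C}
\qquad\text{and}\qquad
L_i \equiv \sum_{C \in \Cl_i} R_{i,C}\,(|C|-1).
\]

\paragraph{Relation to graphical games.} A GG is the case
$\Cl_i = \{\Neigh_i \cup \{i\}\}$ with payoffs in $[0,1]$. Then
$L_i \le |\Neigh_i|$, so the next theorem implies Corollary~\ref{cor:gg}.

\begin{theorem}[Sparse Representation]
\label{thm:main}
Consider a GMhG, any $\epsilon>0$, and positive integers
\begin{equation}
\label{eq:size}
s_j \ge \frac{|A_j| \, \max_{i \in \Neigh_j} L_i}{\epsilon}
\qquad (j \in V).
\end{equation}
Every closest grid point to a Nash equilibrium is an
$\epsilon$-well-supported Nash equilibrium, and hence an $\epsilon$-Nash
equilibrium.
\end{theorem}

The proof is in Appendix~\ref{app:proof}. Theorem~3 of \citet{O14} uses the
sizes
\[
s_j = \left\lceil \frac{2\,|A_j| \max_{i \in \Neigh_j} L_i}{\epsilon}
\right\rceil,
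\]
where a size of $0$, which defines no grid, is read as $1$. It concludes
that the closest grid point is an $\epsilon$-Nash equilibrium, provided that
$\epsilon \le 2\min_i L_i/(\max_{C\in\Cl_i}|C|-1)$. These sizes satisfy
\eqref{eq:size} with $\epsilon/2$ in place of $\epsilon$.
\emph{Theorem~\ref{thm:main} therefore implies Ortiz's theorem, with half
the error and for every $\epsilon>0$.}

The short proof loses nothing in the constant.

\begin{proposition}
\label{prop:tight}
For every $c \in (0,1)$, Theorem~\ref{thm:main} becomes false if the
right-hand side of \eqref{eq:size} is multiplied by $c$. This holds even for
two players, and even if only an $\epsilon$-Nash equilibrium is required.
\end{proposition}
The example is in Appendix~\ref{app:tight}.

\section{Concluding Remarks and Open Problems}

Algorithms that invoke the original theorem only to find an $\epsilon$-Nash
equilibrium on the grid may now use the smaller grid \eqref{eq:size}. The
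grid size improves by a constant factor only. Two questions lie outside this
note.
\begin{itemize}
\item Proposition~\ref{prop:tight} uses many actions and an unfavorable
choice among closest points. What is the exact grid size needed for a given
number of actions, when ties are broken favorably?
\item \citet{O14} asks whether sparse discretization can be combined with
sparse-support methods. The factor $|A_j|$ enters the proof in a single
estimate. Can a different rounding rule improve that estimate while
retaining the linear dependence on $1/\epsilon$?
\end{itemize}

\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:proof}

\begin{proof}
Let $p$ be a Nash equilibrium and $q$ a closest grid point. Rounding each
entry of $p_j$ down to a multiple of $1/s_j$ gives a total of at most $1$,
and rounding each up gives at least $1$. Changing the direction of one entry
changes the total by $0$ or $1/s_j$, so some choice of directions gives
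exactly $1$. Since $q_j$ is at least as close as that grid strategy,
\begin{equation}
\label{eq:close}
|q_j(x) - p_j(x)| < 1/s_j \qquad \text{for all $j \in V$ and $x \in A_j$.}
\end{equation}
In particular, $q_j(x)>0$ implies $q_j(x) \ge 1/s_j$, and so $p_j(x)>0$.

Fix a player $i$ and actions $a,b \in A_i$ with $q_i(a)>0$. For a joint
mixed strategy $r$, consider the gain
\[
G(r) \equiv M_i(b,r_{-i}) - M_i(a,r_{-i})
= \sum_{C \in \Cl_i}
\left[ M'_{i,C}(b,r_{C-\{i\}}) - M'_{i,C}(a,r_{C-\{i\}}) \right].
\]
Since $p_i(a)>0$ and $p$ is a Nash equilibrium, $G(p) \le 0$. Now move from
$p$ to $q$, replacing $p_j$ by $q_j$ for one player $j$ at a time. The
bracket for $C$ can change only when $j \in C-\{i\}$. With the other players
held fixed, it equals $\sum_{x \in A_j} r_j(x)\,g_x$, where $g_x$ is an
average of differences of two entries of $M'_{i,C}$, so that
$|g_x| \le R_{i,C}$. By \eqref{eq:close}, replacing $p_j$ changes this
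bracket by at most $R_{i,C}\,|A_j|/s_j$. Therefore
\[
G(q) \;\le\; \sum_{C \in \Cl_i} \; \sum_{j \in C-\{i\}}
R_{i,C}\,\frac{|A_j|}{s_j} \;\le\; \epsilon .
\]
For the last inequality, the coefficients $R_{i,C}$ in the double sum add up
to $L_i$, and each $j$ that occurs has $i \in \Neigh_j$, so that
$|A_j|/s_j \le \epsilon/L_i$ by \eqref{eq:size}. (If $L_i=0$, the double sum
is $0$.)
\end{proof}

\section{Proof of Proposition~\ref{prop:tight}}
\label{app:tight}

Let $t \ge 2$ be an integer, and set $h = t^2$, $m = 2h+t+1$, and
$s = 2(h+t-1)$. There are two players, each with the single clique
$\{1,2\}$. Player~2 has $m$ actions, payoff identically $0$, and grid size
$s_2=s$. The following table defines mixed strategies $p_2$ and $q_2$, and a
function $g$ on $A_2$.
\[
\begin{array}{c|ccc}
\text{number of actions $y$} & s\,p_2(y) & s\,q_2(y) & g(y) \\ \hline
h   & 1/t   & 1   & +1 \\
h+1 & 1-1/t & 0   & -1 \\
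t-1 & 1-1/t & 1   & +1 \\
1   & s/2   & s/2 & \gamma
\end{array}
\]
In both probability columns, the actions of the first three rows contribute
$h+t-1=s/2$ in total. The last action has probability $1/2$, so we can
choose $\gamma \in [-1,1]$ with $\sum_y p_2(y)g(y)=0$.

Player~1 has two actions $a$ and $b$, grid size $s_1=1$, and payoffs
$M_1(a,y) = (1-g(y))/2$ and $M_1(b,y) = (1+g(y))/2$. Thus $L_1=1$, $L_2=0$,
and $(a,p_2)$ is a Nash equilibrium. With $\epsilon = cm/s$, both grid sizes
satisfy \eqref{eq:size} with its right-hand side multiplied by $c$.

The distance from $q_2$ to $p_2$ is $(1-1/t)/s$. A strictly closer grid
strategy would give at least $1/s$ to each of the $h+t$ actions in the
middle two rows, and $1/2$ to the last action. That total exceeds $1$, so
$(a,q_2)$ is a closest grid point. At that point, player~1 gains
\[
\sum_y \bigl(q_2(y)-p_2(y)\bigr)\,g(y) = \frac{(2h+2)(1-1/t)}{s}
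\]
by deviating to $b$. Since $(2h+2)(1-1/t)/m \to 1$ as $t \to \infty$, the
gain exceeds $\epsilon$ for large $t$. \qed

\section{Two Remarks on the Original Statement and Proof}

\subsection{Ties in the Joint Distance}
\label{app:ties}

The proof in Appendix~\ref{app:proof} uses only that $q$ lies on the grid
and satisfies \eqref{eq:close}. If all the $s_j$ are equal, then every grid
point minimizing $\|q-p\|_\infty$ satisfies \eqref{eq:close}, and the
theorem covers all of them.

With unequal sizes, a player with a coarse grid can mask a large error by
another player. Consider matching pennies in which player~1 receives $24$
for a match, player~2 receives $3$ for a mismatch, and all other payoffs are
$0$. The value $\epsilon=4$ is in the range that \citet{O14} allows, and his
sizes are $s_1=3$ and $s_2=24$. The equilibrium is uniform, and every grid
strategy of player~1 is at distance at least $1/6$ from uniform. Hence
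$q_1=(1/3,2/3)$, $q_2=(2/3,1/3)$ minimizes the joint distance. Yet player~1
receives $32/3$ and could receive $16$, a gain of $16/3>\epsilon$.

\subsection{The Omitted Term}
\label{app:claim}

By Claim~1 of \citet{O14}, the two sides of his Claim~2 equal
\[
M'_{i,C}(p_C) - M'_{i,C}(q_C)
\qquad\text{and}\qquad
M'_{i,C}(p_C) - M'_{i,C}(p_i,q_{C-\{i\}}).
\]
They differ by the term for the subset $S=\{i\}$, which the proof of the
claim drops. This term need not vanish. In matching pennies with payoffs $0$
and $1$, let $p$ be the equilibrium and $q_1=q_2=(2/3,1/3)$, a closest grid
point for $s_1=s_2=3$. The matching player receives $5/9$ under $q$, but
$1/2$ under $(p_1,q_2)$. The rest of the original calculation thus shows
that $p_i$, rather than $q_i$, is an approximate best response to $q_{-i}$.

\begin{thebibliography}{9}

\bibitem[Daskalakis et~al.(2009)]{DGP}
Daskalakis, C., Goldberg, P.~W., \& Papadimitriou, C.~H. (2009).
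The complexity of computing a Nash equilibrium.
\emph{SIAM Journal on Computing}, 39(1), 195--259.

\bibitem[Daskalakis and Papadimitriou(2008)]{DP}
Daskalakis, C., \& Papadimitriou, C.~H. (2008).
Discretized multinomial distributions and Nash equilibria in anonymous
games. In \emph{FOCS 2008}. arXiv:0808.2801.

\bibitem[Kanellopoulos and Melissourgos(2026)]{KM}
Kanellopoulos, P., \& Melissourgos, T. (2026).
Tight inapproximability for generalized circuits. arXiv:2610.26772.

\bibitem[Kearns et~al.(2001)]{KLS}
Kearns, M., Littman, M.~L., \& Singh, S. (2001).
Graphical models for game theory. In \emph{UAI 2001}. arXiv:1301.2281.

\bibitem[Ortiz(2002)]{O02}
Ortiz, L.~E. (2002).
Approximation bound refinement of KLS. Unpublished note.

\bibitem[Ortiz(2014)]{O14}
Ortiz, L.~E. (2014).
On sparse discretization for graphical games. arXiv:1411.3320.

\bibitem[Ortiz(2020)]{O20}
Ortiz, L.~E. (2020).
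On sparse discretization for graphical games.
\emph{Journal of Artificial Intelligence Research}, 69, 67--84.

\bibitem[Ortiz and Irfan(2016)]{OI}
Ortiz, L.~E., \& Irfan, M.~T. (2016).
FPTAS for mixed-strategy Nash equilibria in tree graphical games and their
generalizations. arXiv:1602.05237.

\end{thebibliography}

\end{document}
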